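# A de Finetti theorem for the single-server queue without equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all laws of a single-server queue for which the initial load, the accumulated idle time and the unordered increments form a sufficient statistic. The increments are arbitrary real numbers, and no stationarity, recurrence or moment condition is imposed. An extreme law is either a reflected random walk or, after a last idle period, a random walk conditioned to stay nonnegative. In particular, mixtures of conditioned random walks are characterized by a permutation symmetry. For the embedded chain of the M/G/1 system this completes a mixing theorem of von Rohrscheidt and Wichelhaus, and it reveals critically loaded laws which are singular to all mixtures of M/G/1 chains. For a single busy period we also prove a finite form, with a total variation bound which is uniform in the increments.

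## 1 Introduction

A subjectivist justifies a statistical model by a symmetry of the observations. Exchangeability leads to mixtures of i.i.d. sequences, and sufficiency of the transition counts leads to mixtures of Markov chains. The second statement needs a side condition, namely stationarity in Freedman (1962) and recurrence in Diaconis and Freedman (1980a). Partial exchangeability was applied to the M/G/1 queue by Ventz and Muliere (2014). Later, von Rohrscheidt and Wichelhaus (2017) found a statistic $\tau$ adapted to the queue lengths at departure instants. It records the initial state, the number of zeros and the counts of the zero-adjusted increments. Their mixing theorem represents the *stationary* laws summarized by $\tau$ as mixtures of chains with a transition matrix of M/G/1 shape.

For a queue this side condition decides in advance that the server can cope with its load. Yet an observer may well be unsure about stability; see Jacobovic and Kobzantsev (2026) for frequentist inference in that situation. Even a Dirichlet prior with full support gives positive probability to overload. We therefore ask what the symmetry expressed by $\tau$ implies on its own.

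We answer this question for the Lindley recursion with arbitrary real increments (Theorem 3.4). The central case is that of a server which never rests. If, for every $n$, all orderings of the first $n$ increments with nonnegative partial sums are equally likely, then the process is a mixture of random walks conditioned to stay nonnegative (Corollary 3.5). For the M/G/1 chain the extreme laws are explicit, and their only new parameter is the total number of idle periods (Corollary 3.6). If the symmetry of a busy period is assumed for one value of $n$ only, its first $k$ increments are within $O(k\log\log n/\log n)$ of such a mixture (Theorem 4.2). This is a counterpart of the finite de Finetti theorem of Diaconis and Freedman (1980b).

The closest earlier results concern central measures on lattice paths. For increments $\pm1$, Corollary 3.5 is due to Wassermann (1981). Wahl (2020) gives a probabilistic account of it and treats Motzkin paths, and Lecouvey and Tarrago (2016) treat the finite step sets attached to representations of Lie algebras. Harmonic functions of a given lattice walk killed outside a half-line or a half-space were determined by Doney (1998) and Ignatiouk-Robert (2008). Exchangeability under constraints of subshift type is studied by Petersen and Schmidt (1997) and Aaronson, Nakada and Sarig (2006). In our problem the alphabet is uncountable and no random walk is given, so that the step law has to be constructed from the symmetry. We borrow the decomposition at future minima from Tanaka (1989) and the idea of permuting path segments from Diaconis and Freedman (1980a). The entropy estimate in Lemma 4.1 is of the kind used by Csiszár (1984) and Gavalakis and Kontoyiannis (2021).

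Section 2 introduces the model and recalls conditioned random walks. Section 3 contains the mixing theorem and its consequences for M/G/1. Section 4 deals with finite observation horizons.

## 2 Description of the model and the symmetry assumption

A *path* consists of an initial load $w\ge0$ and real increments $\xi_1,\xi_2,\dots$. Put $S_0=0$, $S_n=\xi_1+\dots+\xi_n$ and
$$L_n=\Big(-w-\min_{0\le j\le n}S_j\Big)^+,\qquad W_n=w+S_n+L_n,\qquad L_\infty=\lim_n L_n .$$
Then $W_n=(W_{n-1}+\xi_n)^+$. When the increments are differences of service and interarrival times, $W_n$ is a waiting time and $L_n$ is the accumulated idle time. Let $\tau_n$ consist of $w$, $L_n$ and the multiset $\{\xi_1,\dots,\xi_n\}$. Our only assumption on the law $P$ of the path is the following.

> **(S)** For every $n$, the conditional law of $\xi_{[1:n]}$ given $\tau_n$ is uniform on the orderings compatible with $\tau_n$.

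This covers the M/G/1 chain. Let $X_0,X_1,\dots$ be a down-skip-free sequence in $\mathbb N_0$, and let $A_n=X_n-(X_{n-1}-1)^+$ be the number of arrivals during the $n$th service. For $w=(X_0-1)^+$ and $\xi_n=A_n-1$ one has
$$W_n=(X_n-1)^+,\qquad L_n=\#\{1\le j\le n:X_j=0\}.$$
Hence a law is summarized by the statistic of von Rohrscheidt and Wichelhaus if and only if it satisfies (S) conditionally on $X_0$.

Call two paths *equivalent* if, for some $n$, they have the same $\tau_n$ and the same increments after time $n$. This then holds for all larger $n$. Assumption (S) amounts to the following invariance: a Borel injection which sends each path in its domain to an equivalent one preserves $P$. Indeed, for a fixed finite permutation this is (S) for all large $n$, and a general injection of this kind is pieced together from countably many permutations. In particular, the paths equivalent to members of a null set form a null set.

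We use the ergodic decomposition theorem (Kechris and Miller, 2004, Theorem 3.3). It states that a probability measure invariant under a countable Borel equivalence relation on a standard Borel space is a unique mixture of ergodic invariant ones, and that these are the extreme invariant laws. Ergodicity means that Borel functions which are constant on equivalence classes are a.s. constant.

Some terminology for finite words is needed. A word $x$ has length $|x|$ and sum $s(x)$.

- It is *busy* if all its partial sums are nonnegative.
- It is a *descent* if its last partial sum is the only negative one.
- It is a *passage* if it is a concatenation of descents. Equivalently, $s(x)$ is strictly smaller than all earlier partial sums, the initial $0$ included.
- It is a *block* if it is busy and consists of one letter followed by a passage.

The empty word is both busy and a passage. Every word is uniquely a passage followed by a busy word. A time $n\ge 0$ is a *cut* if $S_j\ge S_n$ for all later $j$. The cuts of a busy word give its unique factorization into blocks.

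Let $Y_1,Y_2,\dots$ be i.i.d. with law $\mu$, and let $\beta=\inf\{n\ge1:Y_1+\dots+Y_n\ge0\}$. Denote by $\mathcal M$ the set of laws for which $\beta<\infty$ a.s. These are the laws whose walk does not drift to $-\infty$, and they include all laws with nonnegative mean. The word $(Y_\beta,\dots,Y_1)$ is a block. For $\mu\in\mathcal M$, let $P^\uparrow_\mu$ be the law of a concatenation of independent copies of it. On busy words of length $n$,
$$P^\uparrow_\mu(\xi_{[1:n]}\in dx,\ n\text{ is a cut})=\mu^n(dx),\tag{1}$$
and on this event the path starts afresh at time $n$. The increments between any time $n$ and the first cut at or after $n$ form a passage. Summing (1) over this passage gives, on busy words,
$$P^\uparrow_\mu(\xi_{[1:n]}\in dx)=V(s(x))\,\mu^n(dx),\qquad V(y)=\sum_{j\ge0}\mu^j\{u\text{ a passage}:s(u)\ge-y\}.\tag{2}$$

Let $T_j$ and $-D_j$ be the total length and the sum of the first $j$ descents of $(Y_i)$, with $T_j=D_j=\infty$ if there are fewer. Then $V(y)=\sum_{j\ge0}\mathbb P(D_j\le y)$ is a renewal function, and so it is finite, nondecreasing and subadditive. Formula (2) identifies $P^\uparrow_\mu$ with the random walk conditioned to stay nonnegative; see Tanaka (1989), Bertoin and Doney (1994) and Biggins (2003). Its step law can be read off from the path.

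**Lemma 2.1.** *For every Borel set $B$, $P_\mu^\uparrow$-almost surely $n^{-1}\#\{i\le n:\xi_i\in B\}\to\mu(B)$.*

*Proof.* This is trivial for $\mu=\delta_0$. Otherwise the block sums are i.i.d., nonnegative and not a.s. zero, so $S_n\to\infty$. By (2), the conditional law of $\xi_{n+1}$ given the past has the $\mu$-density
$$y\mapsto 1\{S_n+y\ge0\}\,V(S_n+y)/V(S_n).$$
This tends to $1$ pointwise. For bounded $V$ this is clear, and for unbounded $V$ it follows from $|V(z+y)-V(z)|\le V(|y|)$. Scheffé's lemma and the strong law for bounded martingale differences finish the proof. ∎

## 3 Mixing theorems

### 3.1 Arbitrary increments

We first exclude paths which approach their infimum without reaching it.

**Lemma 3.1.** *Under (S), almost every path with $L_\infty<\infty$ has infinitely many cuts.*

*Proof.* Let $E_n$ be the event that $L_\infty<\infty$ and that $\inf_{j\ge n}S_j$ is not attained. On $E_n$ the increments after time $n$ form an infinite sequence of descents. Permuting finitely many of them gives an equivalent path in $E_n$. If $P(E_n)>0$, their sums therefore have, given $E_n$, a common law on $(-\infty,0)$. But these sums tend to zero, because $S$ is bounded below. Hence $P(E_n)=0$ for all $n$. ∎

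Such a path consists of a passage $\pi$, called its *prefix*, followed by infinitely many blocks. The prefix ends when $S$ first attains its overall minimum. Note that $w$ and $L_\infty$ are constant on equivalence classes.

**Lemma 3.2.** *If $P$ is ergodic and $L_\infty<\infty$, the blocks are i.i.d. and independent of $\pi$.*

*Proof.* Permuting finitely many blocks gives an equivalent path with the same prefix. Given $\pi$, the blocks are thus exchangeable, and by de Finetti's theorem they are conditionally i.i.d. according to the limit of their empirical laws. Equivalent paths have the same blocks apart from finitely many. So this limit is a.s. constant. ∎

The main step is to show that the law of a block comes from a random walk.

**Proposition 3.3.** *In the situation of Lemma 3.2, the path after the prefix has law $P^\uparrow_\mu$ for some $\mu\in\mathcal M$.*

*Proof.* Call this law $P'$, and in this proof let $\xi$ denote the path after the prefix. Finite permutations which keep it busy preserve $P'$. We may assume that it is not a.s. zero, since otherwise $\mu=\delta_0$ will do. Put $U_n(dx)=P'(\xi_{[1:n]}\in dx,\ n\text{ is a cut})$. If $\sigma$ is a permutation and $C$, $C'$ and $\sigma C$ are Borel sets of busy words, then Lemma 3.2 and invariance give
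$$U_{n+n'}(C\times C')=U_n(C)\,U_{n'}(C'),\qquad U_n(\sigma C)=U_n(C).\tag{3}$$

*Step 1: $S_n\to\infty$ and $U_1((0,\infty))>0$.* Suppose that the block sums vanish a.s. Then the first block has some length $n\ge2$ with a probability $p>0$, and on this event its first letter is positive. Move the next $r$ blocks to the position just after that letter. This operation is injective and produces a first block longer than $r$. So the first block is longer than $r$ with probability at least $p$, for every $r$, which is impossible. Hence $S_n\to\infty$.

Almost every path therefore has a cut $n$ and an index $i\le n$ with $0<\xi_i\le S_n$. Put $\xi_i$ first and the other $n-1$ letters in decreasing order. The resulting path is busy, and its first block is a single positive letter. The set of such paths cannot be null, since almost every path is equivalent to one of them.

*Step 2: construction of $\mu$.* Choose $c>0$ such that $I=[c,\infty)$ has $\alpha=U_1(I)>0$. For $t>0$ and Borel $C\subset[-t,\infty)^n$, define
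$$\mu_n(C)=\alpha^{-r}\,U_{r+n}(I^r\times C),\qquad\text{where } rc\ge nt .$$
The words in $I^r\times C$ are busy. By the first identity in (3), the value does not depend on $r$, and it equals $U_n(C)$ if $C$ consists of busy words. The set $I^{r+r'}\times C\times C'$ is a permutation of $I^r\times C\times I^{r'}\times C'$. So (3) also gives $\mu_{n+n'}(C\times C')=\mu_n(C)\mu_{n'}(C')$.

Letting $t\to\infty$, we obtain a measure $\mu$ on $\mathbb R$, finite on each $[-t,\infty)$, such that $U_n=\mu^n$ on busy words.

*Step 3: $\mu$ has mass one.* The derivation of (2) from (1) applies to $P'$ and $\mu$, with a nondecreasing $V$ taking values in $[1,\infty]$. The same summation shows that
$$P'\Big(\inf_{j\ge n}S_j\ge t\Big)=\int_{x\text{ busy},\ s(x)\ge t}V(s(x)-t)\,\mu^n(dx).$$
Integrate (2), for length $n+1$, over the words $xy$ with $x$ busy, $s(x)\ge t$ and $y\ge-t$. This gives
$$1\ge\mu([-t,\infty))\;P'\Big(\inf_{j\ge n}S_j\ge t\Big).$$
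Letting $n\to\infty$ and then $t\to\infty$ yields $\gamma:=\mu(\mathbb R)\le1$. The law of a block has total mass one. If $\beta$ refers to the step law $\mu/\gamma$, this means that $\sum_{n\ge1}\gamma^n\,\mathbb P(\beta=n)=1$. Thus $\gamma=1$, $\mu\in\mathcal M$ and $P'=P^\uparrow_\mu$. ∎

It remains to describe the prefix. If $L_\infty>0$, its sum is prescribed exactly, and this can force certain increments to stay in it. Fix $\mu$ and $h>0$. For a word $u$, let $F(u)$ be the multiset of its letters which are not atoms of $\mu$, and let $\omega(u)$ be the product of $\mu(\{u_i\})$ over the other letters.

Call a finite multiset $F$ of non-atoms *minimal* if finitely many atoms, repetitions allowed, complete it to a multiset with sum $-h$, while no proper sub-multiset of $F$ can be so completed. Let $\mathcal C$ be the countable set of passages with $s(u)=-h$ and $F(u)=F$, and put $Z=\sum_{u\in\mathcal C}\omega(u)$. We have $Z>0$, because a multiset with negative sum, written in decreasing order, is a passage.

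**Theorem 3.4.** *A law satisfies (S) if and only if it is a mixture of the following laws, in each of which $w$ is deterministic.*

*(a) The increments are i.i.d. with a law $\mu$ for which $\liminf S_n=-\infty$ a.s. Here $L_\infty=\infty$.*

*(b) For some $\mu\in\mathcal M$, the prefix has law $\mu^{|u|}(du)/V(w)$ on the passages with $s(u)\ge-w$. It is followed by an independent path with law $P^\uparrow_\mu$. Here $L_\infty=0$.*

*(c) For some $\mu\in\mathcal M$, some $\ell\in(0,\infty)$ and some $F$ which is minimal for $h=w+\ell$ and has $Z<\infty$, the prefix has law $\omega/Z$ on $\mathcal C$. It is followed by an independent path with law $P^\uparrow_\mu$. Here $L_\infty=\ell$.*

*These are exactly the extreme laws, and the mixing measure is unique. In all cases $\mu$ is the a.s. limit of the empirical law of the increments.*

*Proof.* We first show that every ergodic $P$ is in the list. If $L_\infty=\infty$, every finite permutation gives an equivalent path. Then the increments are exchangeable, and ergodicity leads to (a).

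Otherwise Lemma 3.2 and Proposition 3.3 apply. If $\mu=\delta_0$, moving $r$ zeros in front of a nonempty prefix shows that $P(|\pi|=n+r)\ge P(|\pi|=n)$ for all $n,r\ge1$. So $\pi$ is empty and we are in case (b). For $\mu\ne\delta_0$, choose $c>0$ and $I=[c,\infty)$ with $\mu(I)>0$.

*Case $L_\infty=0$.* Let $C$ be a Borel set of passages of length $n$ with sum at least $-w$, and let $rc\ge w$. Consider the paths which begin with a word in $C\times I^r$ ending at a cut. Moving the $r$ letters to the front gives equivalent paths with an empty prefix. By (1),
$$P(\pi\in C)\,\mu(I)^r=P(\pi=\emptyset)\,\mu(I)^r\mu^n(C),$$
which is (b).

*Case $L_\infty=\ell\in(0,\infty)$.* Now $s(\pi)=-h$ with $h=w+\ell$. Let $\mathcal N$ be the event that finitely many increments, among them a non-atom located after the prefix, have sum $-h$. It is null by independence, (2) and Fubini's theorem. Discard all paths equivalent to a member of $\mathcal N$.

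Take two equivalent remaining paths. The prefix of each has sum $-h$ and is made of letters of the other. Its non-atoms must therefore come from the prefix of the other. So $F(\pi)$ is the same for both paths, and it is a.s. equal to a constant $F$.

Suppose that a proper sub-multiset $F'$ of $F$ could be completed by atoms to the sum $-h$. By Lemma 2.1, the required atoms a.s. occur between the prefix and some cut $n$. Write these atoms and $F'$ first, in decreasing order, and then the remaining letters up to time $n$, also in decreasing order. The latter have sum $S_n+h\ge0$, so the new path is equivalent to the old one. A non-atom of the old prefix now lies after the new prefix, so the new path is in $\mathcal N$. This contradiction shows that $F$ is minimal.

Let $u,u'\in\mathcal C$, and let $v,v'$ be their subwords of atoms. For large $r$, a permutation maps the paths beginning with a word in $\{u\}\times I^r\times\{v'\}$ to equivalent paths beginning with a word in $\{u'\}\times I^r\times\{v\}$. Requiring these words to end at a cut, we get from (1) that
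$$P(\pi=u)\,\omega(u')=P(\pi=u')\,\omega(u).$$
Hence $Z<\infty$ and (c) holds.

Next we verify (S) for the listed laws. This is clear for (a). For (b) and (c), split an event according to the first cut $n$ after the positions being permuted. This cut is unaffected by the permutation, and the path starts afresh there. It is thus enough to show that, on the event that $n$ is a cut, $\xi_{[1:n]}$ is distributed according to a symmetric measure restricted to $\{L_n=L_\infty\}$.

In (b) this measure is $\mu^n/V(w)$, by (1). In (c) it is $\lambda_n/Z$, where $\lambda_n$ is the sum, over the distinct placements of $F$ among $n$ positions, of the product measure with point masses at those positions and $\mu$ at the others. Indeed, the initial passage of a word with $L_n=\ell$ has sum $-h$. For $\lambda_n$-almost every such word it contains no non-atom drawn from $\mu$, so by minimality it contains all of $F$. Hence the restriction of $\lambda_n$ gives weight $\omega(u)$ to each prefix $u\in\mathcal C$, and the product measure to the busy word after it, as required.

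Finally, the statement on empirical laws follows from Lemma 2.1 and the strong law. Thus the parameters $w,L_\infty,\mu,F$ of any listed law are recovered by one fixed Borel function of the path. Almost all of its ergodic components are listed laws with these same parameters, so the law is itself ergodic. The ergodic decomposition theorem completes the proof. ∎

The case $w=L_\infty=0$ characterizes conditioned random walks.

**Corollary 3.5.** *Let $\xi_1,\xi_2,\dots$ be real random variables with nonnegative partial sums. The following are equivalent.*

*(i) For each $n$, given the multiset $\{\xi_1,\dots,\xi_n\}$, all its busy orderings are equally likely.*

*(ii) The law of the sequence is $\int_{\mathcal M}P^\uparrow_\mu\,\Theta(d\mu)$ for a probability measure $\Theta$, which is then unique.*

**Remark 1.** The symmetry is much weaker for two queues. Consider the steps $(1,0),(-1,2),(3,-2),(-3,4),\dots$, which lead to $(n,0)$ at odd times $n$ and to $(0,n)$ at even times. From each of these points, only one of the unused steps stays in the quadrant. So this deterministic path satisfies the analogue of (i), although its increments tend to infinity and have no limiting empirical law.

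### 3.2 The embedded chain of the M/G/1 system

Let $a=(a_j)_{j\ge0}$ be a law on $\mathbb N_0$ with mean $\rho\in[0,\infty]$, and let $M_a(x,y)=a_{y-(x-1)^+}$. As in the stationary mixing theorem, $a$ is not required to be a mixed Poisson law. Write $K=\#\{n\ge1:X_n=0\}$ for the number of idle periods. For $\rho\ge1$, let $q$ be the smallest root of $\sum_j a_jz^j=z$ in $[0,1]$. With $0^0=1$, define
$$H(x)=\sum_{j=0}^{x-1}q^j,\qquad M_a^\uparrow(x,y)=M_a(x,y)\,\frac{H(y)}{H(x\vee1)},$$
$$a^*_j=a_jq^{j-1}\quad(j\ge1),\qquad a_0^*=1-\sum_{j\ge1}a_j^* .$$

**Corollary 3.6.** *Every law on down-skip-free sequences which is summarized by $\tau$ is a unique mixture of the following extreme laws, each having a deterministic initial state.*

*(i) The chain with matrix $M_a$, where $\rho\le1$ and $a\ne\delta_1$. Here $K=\infty$.*

*(ii) The chain with matrix $M_a^\uparrow$, where $\rho\ge1$. Here $K=0$.*

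*(iii) The process which follows $M_{a^*}$ until its $k$th zero after time $0$ and $M_a^\uparrow$ afterwards, where $\rho\ge1$, $a\ne\delta_1$ and $k\ge1$. Here $K=k$.*

*Proof.* Put $\mu(\{j-1\})=a_j$. Then $\mu\in\mathcal M$ means $\rho\ge1$, and case (a) of Theorem 3.4 is (i). The walk reaches $-j$ with probability $q^j$, so $V(y)=H(y+1)$ for integers $y\ge0$. In case (b), the summation leading to (2) shows that $\xi_{[1:n]}$ has law $\mu^n(dx)V(w+s(x))/V(w)$ on $\{L_n=0\}$. This is (ii).

In case (c), $h=w+k$ is an integer, and $a=\delta_1$ is excluded because it gives $Z=\infty$. If $a_0>0$, then $-1$ is an atom and $F$ is empty. In this case $a_0^*=a_0/q$, and replacing $a$ by $a^*$ multiplies the weight of every prefix by $q^{-h}=1/Z$. If $a_0=0$, then $F$ consists of $h$ copies of $-1$, and the other letters of the prefix are zeros of weight $a_1$. This agrees with $a^*=(1-a_1,a_1,0,\dots)$. In both cases we obtain (iii). ∎

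Thus the symmetry alone forces an underloaded system to be an M/G/1-type chain. We can also say exactly what has to replace stationarity.

**Corollary 3.7.** *A law summarized by $\tau$ is a mixture of chains $M_a$ if and only if the following holds for its mixing measure, conditionally on $(X_0,a)$. If $\rho=1$ and $a\ne\delta_1$, then $K=\infty$. If $\rho>1$, then $P(K\ge k\mid X_0,a)=q^{(X_0-1)^++k}$ for $k\ge1$. In particular, it is such a mixture whenever $P(X_n\to\infty)=0$.*

*Proof.* Each chain $M_a$ is summarized by $\tau$, and under it $K$ has the stated law. The criterion follows from the uniqueness of the mixing measure. In (ii) and (iii) one has $X_n\to\infty$ unless $a=\delta_1$, and for that law $M_a^\uparrow=M_a$. ∎

Stationary laws satisfy the last condition, so the mixing theorem of von Rohrscheidt and Wichelhaus is included.

**Example 1.** Take $a_0=a_2=1/2$ in (ii). The queue moves from $x\ge1$ to $x\pm1$ with probability $(x\pm1)/(2x)$. Its observed traffic intensity tends to one, but the server is never idle. Like all laws in (ii) and (iii) with $\rho=1$ and $a\ne\delta_1$, this law is singular to every mixture of chains $M_a$. Started at random from $1$ or $2$, it also contradicts the translation lemma which precedes the mixing theorem in von Rohrscheidt and Wichelhaus (2017). That lemma has not been used here.

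**Remark 2.** The same authors ask for the size of a $\tau$-class. In our coordinates this follows from the ballot theorem of Takács (1967). Suppose that $c_j$ of the $n$ services see $j$ arrivals. For a uniform ordering, $S$ first hits $-h$ at time $i$ with probability $(h/i)\,\mathbb P(S_i=-h)$. Hence it hits $-h$ with probability
$$\Phi(h)=\sum_{i=1}^n\frac hi\binom ni^{-1}[y^iz^{i-h}]\prod_{j\ge0}(1+yz^j)^{c_j},\qquad h\ge1 .$$
The class with $L_n=k$ has $\frac{n!}{\prod_j c_j!}\big(\Phi(w+k)-\Phi(w+k+1)\big)$ elements, where $\Phi(w+k)$ is replaced by $1$ if $k=0$.

## 4 Finite observation horizons

We now observe a queue with $w=0$ which stays busy for $n$ steps, and we assume the symmetry for this $n$ only. Without the constraint one would compare sampling with and without replacement. Here the empirical law is not the right step law.

**Example 2.** Take $2N$ increments equal to $-1$ and two further increments $N$ and $N^2$, where $N\ge2$. In a uniform busy ordering, the odds of starting with $N$ rather than $N^2$ are $(N+1)/(2N+1)\to1/2$. Under $P^\uparrow_\mu$, with $\mu$ the empirical law, they are $V(N)/V(N^2)\ge1-q^N$. Here $q$ is the smaller zero of the convex function $2N(z^{-1}-1)+z^N+z^{N^2}-2$. At $z=(1+3/(4N))^{-1}$ this function tends to $e^{-3/4}-1/2<0$. So the odds are asymptotically at least $1-e^{-3/4}>1/2$.

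The remedy will be to give a little extra weight to one randomly chosen increment.

### 4.1 Inserting letters

Fix $n$ real numbers with nonnegative sum, and regard them as distinguishable letters. Let $\mu$ be uniform on these letters, and write $\mu(u)=n^{-|u|}$ for a word $u$. Let $Q$ be the uniform law on the busy orderings of all $n$ letters. Let $\Pi_N$ be the law of an initial segment of such an ordering, whose length is independent and uniform on $\{1,\dots,N\}$. Busy words which are rearrangements of each other have the same $\Pi_N$-mass.

**Lemma 4.1.** *For $1\le N\le n/2$ and $R\ge1$,*
$$\sum_x\sum_{|u|\le R}\big|\Pi_N(xu)-\Pi_N(x)\mu(u)\big|\le R^2\varepsilon_N,\qquad \varepsilon_N=\frac2N+\frac{2N}n+\sqrt{\frac{2\log n}N}.$$

*Proof.* Every ordering has a busy rotation, obtained by starting at a minimum of the partial sums. So the entropy of $Q$ relative to a uniform ordering is at most $\log n$. Compare the conditional law of letter $i+1$ given the first $i$ letters with the uniform law on the unused letters. By the chain rule and the inequalities of Pinsker and Jensen, their expected $\ell^1$-distance, averaged over $1\le i\le N$, is at most $\sqrt{2\log n/N}$. The uniform law on the unused letters is within $2N/n$ of $\mu$. Increasing the random length by one changes its law by $2/N$.

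Consequently, appending an independent $\mu$-letter moves $\Pi_N$ by at most $\varepsilon_N$ in $\ell^1$. This operation is a contraction, so appending $j$ letters moves $\Pi_N$ by at most $j\varepsilon_N$. Now sum over $j\le R$. ∎

For a nonempty busy word $x$, let $g(x)$ be its smallest partial sum at times $j\ge1$. The first such time $\lambda(x)$ at which it is attained is the length of the first block. For a passage $u$, let $x*u$ be obtained by inserting $u$ after the first letter of $x$. Then $x*u$ is busy if and only if $x$ is busy and $-s(u)\le g(x)$. In that case $\lambda(x*u)=\lambda(x)+|u|$, and for every busy word $b$,
$$\Pi_N(bx)=\Pi_N(xb),\qquad \Pi_N\big(b\,(x*u)\big)=\Pi_N(xub).\tag{4}$$
The first identity also holds for empty $x$. Thus Lemma 4.1 controls insertions near the beginning of a word.

### 4.2 The finite mixing theorem

Write $P^{[k]}$ for the law of the first $k$ increments under $P$.

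**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $n\ge3$ and $1\le k\le n$. Let $P$ be a law on busy words of length $n$ under which, given the multiset of increments, all busy orderings are equally likely. Then there is a probability measure $\Theta$ on $\mathcal M$ such that*
$$\Big\|P^{[k]}-\int (P_\mu^\uparrow)^{[k]}\,\Theta(d\mu)\Big\|_{\mathrm{TV}}\le C\,k\,\frac{\log\log n}{\log n}.$$

*Proof.* The construction below is measurable in the multiset, so it suffices to treat $P=Q$. Put
$$m=\Big\lfloor\frac{\log n}{1000\log\log n}\Big\rfloor,\qquad\eta=1/m .$$
We may assume that $n$ is large and that $k\le m$. All implied constants are absolute. The variables $Y_i,\beta,T_j,D_j$ refer to the uniform law $\mu$ on the letters, which has nonnegative mean.

The intervals $(m^{5i},m^{5i+5}]$, $1\le i\le m$, are disjoint. Let $(r,R]$ be the first of them for which
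$$\mathbb P(r<\beta\le R)\le\eta.\tag{5}$$
Then $k\le r$ and $R=m^5r\le n^{1/100}$. Put $J=m^3r$, $N_1=\lfloor n^{1/8}\rfloor$, $N_2=\lfloor n^{2/3}\rfloor$ and $\Pi=\Pi_{N_1}$. The quantities $(2R)^2\varepsilon_{N_1}$, $N_1^2\varepsilon_{N_2}$ and $N_1/N_2$ are all $O(\eta)$.

Call a block *long* if its length exceeds $r$, and *short* otherwise. Let $E=\{x:\lambda(x)>r\}$ and $c=\mathbb P(\beta>r)$. Inserting one block in front, we obtain from (4) and Lemma 4.1 that $\Pi(\lambda\le t)=\mathbb P(\beta\le t)+O(\eta)$ for $t\le R$. Therefore
$$\Pi(E)=c+O(\eta),\qquad\Pi(\lambda>R)=c+O(\eta).\tag{6}$$

*Step 1: a long first block has room for $J$ more descents.* Let $x\sim\Pi$ be independent of $(Y_i)$. We claim that
$$\mathbb P\big(x\in E,\ \text{and } T_J>R\text{ or }D_J>g(x)\big)=O(\eta).\tag{7}$$
If $\mathbb P(\beta>R)<\eta$, this follows from (5) and (6). So assume the contrary.

By time reversal, $\mathbb P(T_1>j)$ is the probability that $j$ is a weak ascending ladder epoch. These epochs form a renewal process with spacings distributed as $\beta$. Hence $\mathbb E[T_1\wedge R]\le1/\mathbb P(\beta>R)\le m$, and Markov's inequality gives
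$$\mathbb P(T_{2J}\ge R)\le 2Jm/R=2\eta .$$

Let $\mathcal U$ be the set of passages with at most $2J$ descents and length at most $N_1$ whose length first reaches $R$ within the last descent. No member of $\mathcal U$ is an initial segment of another, so $\sum_{u\in\mathcal U}\mu(u)\le2\eta$. Let $B$ be the set of busy words whose first letter is followed by a member of $\mathcal U$. By (4) and Lemma 4.1 with $N=N_2$,
$$\Pi(B)\le Q(B)\le\Pi_{N_2}(B)+N_1/N_2\le2\eta+N_1^2\varepsilon_{N_2}+N_1/N_2=O(\eta).$$

Now let $y\notin B$ have $\lambda(y)>R$. Its first letter is followed by at least $2J$ descents, and the first $2J$ of them have total length less than $R$. Deleting the first $J$, we write $y=x*u$ with $\lambda(x)>J>r$, $|u|\le R$ and $-s(u)\le g(x)$. Lemma 4.1 with $N=N_1$ yields
$$\Pi(\lambda>R)\le\mathbb P\big(x\in E,\ T_J\le R,\ D_J\le g(x)\big)+O(\eta).$$
Together with (6), this proves (7).

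*Step 2: an intermediate law.* For a letter $z$, define a law $\Lambda_z$ as follows. Generate independent blocks $(Y_\beta,\dots,Y_1)$ until a long one occurs. Replace this block and everything after it by $z$, followed by i.i.d. $\mu$-letters. Let $\nu$ be the law of the first letter under $\Pi(\cdot\mid E)$, or under $\Pi$ if $\Pi(E)=0$. It is carried by nonnegative letters. We claim that
$$\Big\|Q^{[k]}-\int\Lambda_z^{[k]}\,\nu(dz)\Big\|_{\mathrm{TV}}=O(k\eta).\tag{8}$$

Let $\mathcal B_0$ consist of the concatenations of short blocks with total length less than $k$, including the empty word. Let $\mathcal B_1$ consist of those whose length first reaches $k$ within the last block. Under $\int\Lambda_z\,\nu(dz)$, the path begins with $b\in\mathcal B_1$ before any replacement with probability $\mu(b)$. The replacement takes place just after $b\in\mathcal B_0$ with probability $c\,\mu(b)$. These cases are exhaustive, and $\sum_{b\in\mathcal B_0}\mu(b)\le k$.

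Correspondingly, consider two families of busy words:

- the words $bx$, with $b\in\mathcal B_1$ and $x$ busy;
- the words $b\,(x*u)$, with $b\in\mathcal B_0$, $x\in E$, and $u$ a passage of exactly $J$ descents such that $|u|\le R$ and $-s(u)\le g(x)$.

All these words are distinct, by the uniqueness of the factorizations and because $x*u$ begins with a long block. By (4) and Lemma 4.1, their $\Pi$-masses differ from $\mu(b)\Pi(x)$ and $\mu(b)\mu(u)\Pi(x)$, respectively, by $O(\eta)$ in total.

Project the latter masses onto the first $k$ letters. Since $J\ge k$, these letters are determined by $b$ in the first family and by $b$, $x_1$ and $u$ in the second. By (6) and (7), the projected measure is within $O(k\eta)$ of $\int\Lambda_z^{[k]}\nu(dz)$. The projection of $\Pi$, restricted to words of length at least $k$, is dominated by $Q^{[k]}$. Thus one probability measure in (8) dominates the other up to a mass $O(k\eta)$, which proves (8).

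*Step 3: the step laws.* For a nonnegative letter $z$, put
$$\mu_z=(1-\kappa)\mu+\kappa\,\delta_z,\qquad\kappa=1/(mr).$$
This law has nonnegative mean, so it belongs to $\mathcal M$. Let $J'=m^2r$. We first show that
$$\int\mathbb P(\beta>r,\ D_{J'}>z)\,\nu(dz)=O(\eta).\tag{9}$$
This is clear if $c<\eta$. Otherwise put $p(z)=\mathbb P(D_{J'}>z)$. Since $D_J$ is a sum of $m$ independent copies of $D_{J'}$,
$$\mathbb P(D_J>z)\ge1-(1-p(z))^m\ge\tfrac12\min\{1,mp(z)\}.$$
As $cm\ge1$, the integrand in (9) is at most $\min\{c,p(z)\}\le2c\,\mathbb P(D_J>z)$. Now (9) follows from (6) and (7), because $g(x)\le x_1$.

Generate a walk with step law $\mu_z$ by overwriting each $Y_i$ with $z$, independently with probability $\kappa$. Let $G$ be the first overwritten index. Then $\mathbb P(G\le r+k)\le2\eta$ and $\mathbb P(G>J')\le\eta$. Suppose that $r+k<G\le J'$.

- If $\beta\le r$, the two walks produce the same block.
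- If $\beta>R$ and $D_{J'}\le z$, the partial sums at times $1,\dots,G-1$ lie in $[-z,0)$. The new walk then first becomes nonnegative at time $G$. Its block begins with $z,Y_{G-1},\dots,Y_{G-k}$.

Given $G>r+k$, the letters $Y_{G-1},\dots,Y_{G-k}$ are i.i.d. with law $\mu$ and independent of $Y_1,\dots,Y_r$. We have therefore coupled one block of $P^\uparrow_{\mu_z}$ with one stage in the construction of $\Lambda_z$. By (5) and (9), the coupling fails with a probability $e(z)$ satisfying $\int e\,d\nu=O(\eta)$. At most $k$ stages determine the first $k$ letters, so
$$\int\big\|\Lambda_z^{[k]}-(P^\uparrow_{\mu_z})^{[k]}\big\|_{\mathrm{TV}}\,\nu(dz)=O(k\eta).$$
In view of (8), the theorem holds with $\Theta$ the law of $\mu_z$ for $z\sim\nu$. ∎

**Remark 3.** Theorem 4.2 is a finite form of Corollary 3.5. It does not cover strings with idle periods, and we do not claim that its rate is optimal.

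## References

Aaronson, J., Nakada, H. and Sarig, O. (2006). Exchangeable measures for subshifts. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 727–751.

Bertoin, J. and Doney, R. A. (1994). On conditioning a random walk to stay nonnegative. *Ann. Probab.* 22, 2152–2167.

Biggins, J. D. (2003). Random walk conditioned to stay positive. *J. London Math. Soc.* 67, 259–272.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 768–793.

Diaconis, P. and Freedman, D. (1980a). De Finetti's theorem for Markov chains. *Ann. Probab.* 8, 115–130.

Diaconis, P. and Freedman, D. (1980b). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

Doney, R. A. (1998). The Martin boundary and ratio limit theorems for killed random walks. *J. London Math. Soc.* 58, 761–768.

Freedman, D. (1962). Invariants under mixing which generalize de Finetti's theorem. *Ann. Math. Statist.* 33, 916–923.

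Gavalakis, L. and Kontoyiannis, I. (2021). An information-theoretic proof of a finite de Finetti theorem. *Electron. Commun. Probab.* 26.

Ignatiouk-Robert, I. (2008). Martin boundary of a killed random walk on a half-space. *J. Theoret. Probab.* 21, 35–68.

Jacobovic, R. and Kobzantsev, B. (2026). Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472.

Kechris, A. S. and Miller, B. D. (2004). *Topics in Orbit Equivalence.* Lecture Notes in Math. 1852, Springer.

Lecouvey, C. and Tarrago, P. (2016). Central measures on multiplicative graphs, representations of Lie algebras and weight polytopes. arXiv:1609.00138.

Petersen, K. and Schmidt, K. (1997). Symmetric Gibbs measures. *Trans. Amer. Math. Soc.* 349, 2775–2811.

von Rohrscheidt, M. and Wichelhaus, C. (2017). Bayesian nonparametric inference for the M/G/1 queueing systems based on the marked departure process. arXiv:1709.07232.

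Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley.

Tanaka, H. (1989). Time reversal of random walks in one dimension. *Tokyo J. Math.* 12, 159–174.

Ventz, S. and Muliere, P. (2014). Fast and scalable nonparametric Bayesian prediction for the M/G/1 queue. Preprint.

Wahl, J. (2020). Traces on diagram algebras I: Free partition quantum groups, random lattice paths and random walks on trees. arXiv:2006.07312.

Wassermann, A. (1981). *Automorphic Actions of Compact Groups on Operator Algebras.* PhD thesis, University of Pennsylvania.
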